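# b-Bit Minwise Hashing for Every Universe Size and Any Number of Sets

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

*b-bit minwise hashing* keeps the lowest $b$ bits of the minimum of a set under a uniformly random permutation of a universe of size $D$. Li and König derived its collision probability for two sets, assuming that $D$ is large and without an error bound. We prove that for every $D$ and $b$, their formula gives the probability of a mismatch with relative error at most $1/D$. The same bound holds for an explicit extension of the formula to any number $m$ of sets, and it is attained for $b=1$ and every $D\ge2$.

We also determine how many bits are needed to estimate $m$-way resemblance, when the $b$ bits come from randomly rehashing the minimum and the estimator is an average over the permutations. Let $L=2^b$. An unbiased estimator of this kind exists if and only if $L\ge m$. For arbitrary $m$, we construct one with bias at most $L!/L^L$, which is optimal within a factor $6L^2$ as $m\to\infty$. The upper bounds carry over to the lowest-bit scheme with an additive error $O(L^2r)$, where $r$ is the density of the union.

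## 1. INTRODUCTION

Search and data cleaning systems often need to know how much several large sets overlap. The sets may be the shingles of documents suspected to be duplicates, or the lists of documents containing each word of a query. Since exact intersections are expensive, such systems work from short summaries, and they need guarantees on what those summaries estimate.

For nonempty sets $S_1,\dots,S_m\subseteq\Omega=\{0,1,\dots,D-1\}$, $m\ge2$, the usual measure of overlap is the *resemblance*

$$R=\frac au,\qquad a=|S_1\cap\dots\cap S_m|,\qquad u=|S_1\cup\dots\cup S_m|.$$

### 1.1 b-Bit Minwise Hashing

*Minwise hashing* [1] draws a uniformly random permutation $\pi$ of $\Omega$ and stores $z_i=\min\pi(S_i)$. All the $z_i$ coincide with probability $R$. Repeating this with $k$ independent permutations estimates $R$ with variance $R(1-R)/k$.

Li and König [5, 6] proposed storing only $z_i \bmod L$, where $L=2^b$. We call this a **lowest-bit sample**, and write $P_b$ for the probability that all $m$ such samples agree. Their main theorem says that for $m=2$ and large $D$,

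$$P_b\approx C_{1,b}+(1-C_{2,b})R, \tag{1}$$

where $r_i=|S_i|/D$ and

$$C_{1,b}=\frac{r_2A(r_1)+r_1A(r_2)}{r_1+r_2},\qquad C_{2,b}=\frac{r_1A(r_1)+r_2A(r_2)}{r_1+r_2},\qquad A(r)=\frac{r(1-r)^{L-1}}{1-(1-r)^L}.$$

The derivation replaces hypergeometric probabilities by geometric ones. Numerical evidence in [6] suggests that (1) is accurate even at $D=20$, but no error bound is proved there. Such a bound is not immediate, because for very small sets the minima are far from geometric however large $D$ is.

A common variant stores $h(z_i)$, where $h$ is a uniformly random map from $\Omega$ to $b$-bit values, drawn independently for each permutation. We call this a **rehashed sample**.

### 1.2 Finite Universes and Many Sets

Our main result, Theorem 1, removes both the assumption on $D$ and the restriction to two sets. Its error bound is uniform in $b$, $m$ and the set sizes. In particular, the estimator of [6] has bias at most $(1-R)/D$.

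We then ask how $b$ must grow with $m$. For rehashed samples and estimators that average over the permutations, the number of bits needed for bias $\varepsilon\le1/2$ is

$$b=\log_2\min\{m,\ \log_2(1/\varepsilon)\}+O(1). \tag{2}$$

For example, 4-bit rehashed samples give bias below $1.2\times10^{-6}$ for any number of sets. At $R=0.5$, they need about 14 times less storage than 64-bit samples for the same variance. Algorithm 1 gives the procedure.

---

**Algorithm 1** Estimating $m$-way resemblance from $b$-bit samples.

**Input:** Nonempty sets $S_1,\dots,S_m\subseteq\Omega$.

**Pre-processing:**
1) Draw independent permutations $\pi_j$ and maps $h_j$, for $j=1,\dots,k$.
2) Store $h_j(\min\pi_j(S_i))$ for all $i$ and $j$.

**Estimation:**
1) Count the number $K^{(j)}$ of distinct values among the $m$ samples with index $j$.
2) Return $\hat R_F=\frac1k\sum_jF(K^{(j)})$. Use $F=F_0$ if $m\le2^b$ and $F=F_*$ otherwise (Section 3.1).

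---

### 1.3 Related Work

The closest work is by Li, König and Gui [7]. They treat $m=3$, again for large $D$, observe that two bits are needed, and give a simplified estimator for sparse data. Our Theorems 2–4 extend these findings to all $m$.

Rehashing a similarity hash to a bit goes back to Charikar [2]. Shah and Meinshausen [11] use rehashed samples, for which the two-way collision probability is exactly $R+(1-R)/L$. That identity does not give an error bound for the lowest-bit scheme.

Other work changes the summary itself. Odd sketches [9] save space at high similarity. Pagh, Stöckel and Woodruff [10] show that $b$-bit minwise hashing is space-optimal up to a constant for two-way intersections, and design different summaries for many sets. We make no claim of optimality among all summaries.

Several of our tools are classical. The weights $F_0$ are also the coefficients of Fisher's $k$-statistics [8]. Blaschke products are standard in approximation by exponentials, as in the Müntz–Szász theorem. We also use the closure of log-concave sequences under convolution [4] and the Graham–Rothschild theorem [3].

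## 2. THE FUNDAMENTAL RESULTS

Write $[m]=\{1,\dots,m\}$. For $I\subseteq[m]$ and $x\in\Omega$, let

$$U_I=\bigcup_{i\in I}S_i,\qquad I^x=\{i\in I:x\notin S_i\}.$$

Set $\Psi(\emptyset)=1$, and define recursively

$$\Psi(I)=\frac{A(|U_I|/D)}{|U_I|}\sum_{x\in U_I}\Psi(I^x),\qquad\quad \tilde P_b=\frac1u\sum_{x\in U_{[m]}}\Psi([m]^x). \tag{3}$$

When $m=2$, this reads

$$\tilde P_b=\frac{a+(|S_1|-a)A(r_2)+(|S_2|-a)A(r_1)}{u}.$$

Since $1/u=(1+R)/(|S_1|+|S_2|)$, this is exactly the right side of (1).

**THEOREM 1.** *For all $D,b\ge1$ and $m\ge2$, and all nonempty $S_1,\dots,S_m\subseteq\Omega$, lowest-bit samples under a uniformly random permutation satisfy*

$$\left|P_b-\tilde P_b\right|\le\frac{1-\tilde P_b}{D}. \tag{4}$$

*For $b=1$ and all $D,m\ge2$, equality holds for some sets with $R<1$. For no fixed $b$ can the factor $1/D$ be replaced by $c/D$ with $c<1/2$.*

**Proof:** See Appendix A. $\square$

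The quantity $\tilde P_b$ is the exact collision probability when $\Omega$ is scanned *with* replacement. The two ways of scanning can produce very different minima. Their discrepancy, however, is described by unimodal sequences, and these almost cancel when summed against a periodic weight of mean zero.

### 2.1 The Bias of the Two-Way Estimator

Let $\hat P_b$ be the fraction of the $k$ permutations on which two lowest-bit samples agree. The estimator of [6] is $\hat R_b=(\hat P_b-C_{1,b})/(1-C_{2,b})$.

**COROLLARY 1.** *For two nonempty sets and all $D,b,k$,*

$$\left|\mathbf E\hat R_b-R\right|\le\frac{1-R}{D},\qquad \left|k\operatorname{Var}(\hat R_b)-\frac{\tilde P_b(1-\tilde P_b)}{(1-C_{2,b})^2}\right|\le\frac{2(1-R)}{D}.$$

*The bias bound is attained with $R<1$ for $b=1$ and every $D\ge2$.*

**Proof:** See Appendix B. $\square$

### 2.2 The Dependence on the Resemblance

The affine form of (1) persists for every $m$.

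**THEOREM 2.** *If $R<1$, then $\tilde P_b=C_{1,b}+(1-C_{2,b})R$, with coefficients given by (12). They depend only on $b$, $D$ and the sizes of intersections of at most $m-1$ of the sets. The slope $1-C_{2,b}$ is zero if $b=1$ and $m$ is odd, and positive in all other cases.*

**Proof:** See Appendix B. $\square$

Thus the failure of one-bit collisions found in [7] occurs for every odd $m$ and at every density. For $b\ge2$, the value $\tilde P_b$ and the lower-order intersections always determine $R$.

## 3. ESTIMATING MULTI-WAY RESEMBLANCE

Theorem 2 involves exponentially many lower-order intersections. We now give estimators that need none of them, not even the set sizes. They use only the number $K$ of distinct values among the $m$ samples from each permutation.

### 3.1 Two Estimators

For $1\le j\le L$, let

$$F_0(j)=(-1)^{j-1}\Big/\binom{L-1}{j-1}.$$

For $m=2$ and $m=3$, these weights give the sparse-data estimators of [6] and [7].

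To handle $m>L$, we damp the weights. Start a counter at $M=L-1$. For $i=1,\dots,L-1$ in turn, decrease $M$ by one with probability $iM/L^2$. Using the final value of $M$, define

$$F_*(j)=\Pr(M\ge j)\,F_0(j),\qquad \beta=\frac{L!}{L^L}.$$

The function $F_*$ is a fixed table, computable in $O(L^2)$ arithmetic operations.

**THEOREM 3.** *Let $V=(1-R)\left(R+\frac1{L-1}\right)$. For rehashed samples:*

*(i) If $m\le L$, then $\mathbf E\hat R_{F_0}=R$ and $k\operatorname{Var}(\hat R_{F_0})\le V$.*

*(ii) For every $m$, $|\mathbf E\hat R_{F_*}-R|\le\beta$ and $k\operatorname{Var}(\hat R_{F_*})\le V+2\beta$.*

*For lowest-bit samples, with $r=u/D$, both statements hold after adding $L^2r/2$ to the bound on the bias and $2L^2r$ to the bound on $k\operatorname{Var}$.*

**Proof:** See Appendix C. $\square$

### 3.2 The Variance-Space Trade-off

The quantity $V/k$ is exactly the variance of the usual two-way estimator for rehashed samples. So for $m\le L$, the two-way variance bound holds unchanged. For $0<R<1$, the storage gain of $\hat R_{F_0}$ over 64-bit samples at equal variance is at least

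$$\frac{64}{b}\cdot\frac{R}{R+1/(L-1)}. \tag{5}$$

**Table 1:** Values of the formulas for rehashed samples. The lower bound is from Theorem 4.

| $b$ | Unbiased for | Bias of $\hat R_{F_*}$, any $m$ | Unavoidable bias, $m>L$ | Gain (5) at $R=0.5$ |
|---|---|---|---|---|
| 2 | $m\le4$ | $\le9.4\times10^{-2}$ | $\ge1.4\times10^{-2}$ | 19.2 |
| 3 | $m\le8$ | $\le2.5\times10^{-3}$ | $\ge7.7\times10^{-5}$ | 16.5 |
| 4 | $m\le16$ | $\le1.2\times10^{-6}$ | $\ge1.6\times10^{-9}$ | 14.1 |
| 5 | $m\le32$ | $\le1.9\times10^{-13}$ | $\ge5.4\times10^{-19}$ | 12.0 |

For $b=4$ and $b=5$, the term $2\beta$ is too small to change the last column. Those two gains therefore also hold for $\hat R_{F_*}$ and every $m$.

## 4. COMPARISONS WITH OTHER ESTIMATORS

An *averaging estimator* applies a real function $\Phi$ to the $m$ samples from each permutation and averages the $k$ results. The function may depend on $D$, $b$, $m$ and the set sizes. Both $\hat R_b$ and $\hat R_F$ have this form.

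Let $\varepsilon^*(m,b)$ be the infimum, over averaging estimators on rehashed samples, of the worst-case absolute bias over all $D$ and all families of $m$ nonempty sets.

**THEOREM 4.** *If $m\le L$, then $\varepsilon^*(m,b)=0$. If $m>L$, then*

$$\binom{2L}{L}^{-1}\le\varepsilon^*(m,b)\le\beta.$$

*Moreover, $\liminf_{m\to\infty}\varepsilon^*(m,b)\ge\beta/(6L^2)$.*

**Proof:** See Appendix D. $\square$

We have $\binom{2L}{L}\le4^L$, and the AM–GM inequality gives $\beta\le2^{1-L}$. Together these prove (2). By Stirling's formula, the best bias achievable for all $m$ at once is $\exp(-2^b+O(b))$.

These lower bounds do not cover estimators that combine different permutations nonlinearly.

## 5. CONCLUSION

The Li–König formula gives the mismatch probability to within a relative error of $1/D$ for every universe size, and so does its extension to any number of sets. For averaging estimators on rehashed samples, exactly $\lceil\log_2m\rceil$ bits are needed for unbiased estimation. With fewer bits, the optimal bias is doubly exponentially small in $b$. We leave open whether nonlinear estimators can do better uniformly in $m$.

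## 6. REFERENCES

[1] A. Z. Broder. On the resemblance and containment of documents. In *Compression and Complexity of Sequences*, pages 21–29, 1997.

[2] M. S. Charikar. Similarity estimation techniques from rounding algorithms. In *STOC*, pages 380–388, 2002.

[3] R. L. Graham and B. L. Rothschild. Ramsey's theorem for $n$-parameter sets. *Trans. Amer. Math. Soc.*, 159:257–292, 1971.

[4] J. Keilson and H. Gerber. Some results for discrete unimodality. *J. Amer. Statist. Assoc.*, 66:386–389, 1971.

[5] P. Li and A. C. König. b-bit minwise hashing. In *WWW*, 2010. arXiv:0910.3349.

[6] P. Li and A. C. König. Theory and applications of b-bit minwise hashing. *Commun. ACM*, 54(8):101–109, 2011.

[7] P. Li, A. C. König, and W. Gui. b-bit minwise hashing for estimating three-way similarities. In *NIPS*, 2010.

[8] P. McCullagh. *Tensor Methods in Statistics*. Chapman and Hall, 1987.

[9] M. Mitzenmacher, R. Pagh, and N. Pham. Efficient estimation for high similarities using odd sketches. In *WWW*, 2014.

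[10] R. Pagh, M. Stöckel, and D. P. Woodruff. Is min-wise hashing optimal for summarizing set intersection? In *PODS*, 2014.

[11] R. D. Shah and N. Meinshausen. On b-bit min-wise hashing for large-scale regression and classification with sparse data. *JMLR*, 18, 2018. arXiv:1308.1269.

## APPENDIX

All congruences are modulo $L$.

## A. PROOF OF THEOREM 1

### A.1 Reduction to a Chain of Minima

In the *permutation model*, let $X_t=\pi^{-1}(t)$. In the *independent model*, let $X_0,X_1,\dots$ be independent and uniform on $\Omega$. In both, put $z_i=\min\{t\ge0:X_t\in S_i\}$.

In the independent model, the number of draws needed to hit a set of density $r$ is geometric, and is divisible by $L$ with probability $A(r)$. Condition on the first draw that falls in $U_I$ and use induction on $|I|$. This shows that, in the independent model,

$$\Psi(I)=\Pr(z_i\equiv-1\text{ for all }i\in I),\qquad \tilde P_b=\Pr(z_1\equiv\dots\equiv z_m). \tag{6}$$

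In either model, let $T_0<\dots<T_{N-1}$ be the distinct values among the $z_i$. Put $T_{-1}=-1$ and $Y_j=X_{T_j}$. Define

$$I_0=[m],\qquad I_{j+1}=I_j^{Y_j},\qquad u_j=|U_{I_j}|.$$

Then $T_j$ is the first time that $U_{I_j}$ is hit, and $D\ge u_0>\dots>u_{N-1}\ge1$.

Condition on the draws before a time $t$ with $T_{j-1}<t\le T_j$. Each element of $U_{I_j}$ is drawn at time $t$ with probability $1/(D-t)$ in the permutation model, and $1/D$ in the independent model. Hence, given the earlier pairs $(T_i,Y_i)$, the element $Y_j$ is uniform on $U_{I_j}$ and independent of $T_j$. The sequence $Y=(Y_0,\dots,Y_{N-1})$ therefore has the same law in both models.

From now on we condition on $Y$, which fixes $N$ and the $u_j$. For $j\ge1$, put $G_j=T_j-T_{j-1}$ and $A_j=A(u_j/D)$.

In the independent model, the $G_j$ are independent geometric variables. The conditional collision probability is thus $\prod_{j=1}^{N-1}A_j$.

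In the permutation model, $(T_j)$ is a Markov chain with

$$\Pr(T_j=t\mid T_{j-1}=s)=\binom{D-1-t}{u_j-1}\Big/\binom{D-1-s}{u_j},\qquad s<t\le D-u_j. \tag{7}$$

Let $E_j$ be the event $G_1\equiv\dots\equiv G_j\equiv0$, with $E_0$ the sure event. We will prove that in the permutation model, for $1\le j<N$,

$$\left|\Pr(E_j)-A_j\Pr(E_{j-1})\right|\le\frac{1-A_j}{D}. \tag{8}$$

### A.2 Three Lemmas

Fix $j$. For a vector $g=(g_1,\dots,g_{j-1})$ of positive integers, let $H_g$ be the event $(G_1,\dots,G_{j-1})=g$. When $j=1$, the vector is empty and $H_g$ is the sure event. Define

$$d_g(t)=\mathbf E\left[T_j\,1\{H_g,\ G_j=t\}\right],\qquad t\ge1.$$

Multiplying the transitions (7) gives, for $0\le t_0<\dots<t_j$,

$$\Pr(T_0=t_0,\dots,T_j=t_j)=c\prod_{i=0}^j\phi_i(t_i), \tag{9}$$

where $c$ is a constant. The function $\phi_i$ vanishes outside $[0,D-u_i]$, and on that interval

$$\phi_i(t)=\binom{D-1-t-u_{i+1}}{u_i-1-u_{i+1}}\quad(i<j),\qquad \phi_j(t)=\binom{D-1-t}{u_j-1}.$$

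Each $\phi_i$ is nonincreasing for $t\ge0$.

**LEMMA 1.** *Each sequence $d_g$ is unimodal.*

**Proof:** Call a finitely supported nonnegative sequence *log-concave* if its support is an interval and $x_t^2\ge x_{t-1}x_{t+1}$ for all $t$. Such sequences are unimodal. They are closed under shifts, reflection and pointwise products, and also under convolution [4].

On its support, each $\phi_i$ is a product of positive affine functions, so it is log-concave. Hence so are

$$\xi(s)=c\prod_{i<j}\phi_i(s+g_1+\dots+g_i)\qquad\text{and}\qquad\zeta(y)=y\,\phi_j(y).$$

By (9), $d_g(t)=\sum_s\xi(s)\,\zeta(s+g_1+\dots+g_{j-1}+t)$. This is a shifted convolution of $\zeta$ with the reflection of $\xi$, restricted to $t\ge1$. $\square$

**LEMMA 2.** *For every $g$,*

$$\left|\Pr(H_g,\ G_j\equiv0)-A_j\Pr(H_g)\right|\le\frac{1-A_j}{D}\,\max_td_g(t).$$

**Proof:** Let $\rho=u_j/D\in(0,1)$. Put $p_t=\Pr(H_g,\ G_j=t)$ and $\bar p_t=\sum_{s\ge t}p_s$.

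Given $T_0,\dots,T_{j-1}$, the hazard rate of $G_j$ at $t$ is $u_j/(D-T_{j-1}-t)$. Therefore $\rho\bar p_t=\mathbf E[(1-T_j/D)1\{H_g,\ G_j=t\}]$, which says

$$p_t-\rho\bar p_t=d_g(t)/D.$$

Define the periodic sequences

$$v_t=\frac{\rho(1-\rho)^{L-1-(t\bmod L)}}{1-(1-\rho)^L},\qquad w_t=1\{t\equiv0\}-v_t.$$

Then $v_0=A_j$ and $v_{t-1}=\rho1\{t\equiv0\}+(1-\rho)v_t$. Consequently,

$$(p_t-\rho\bar p_t)w_t=p_t1\{t\equiv0\}+\bar p_{t+1}v_t-\bar p_tv_{t-1}.$$

Summing over $t\ge1$ gives

$$\Pr(H_g,\ G_j\equiv0)-A_j\Pr(H_g)=\frac1D\sum_{t\ge1}d_g(t)w_t. \tag{10}$$

Since $v_1+\dots+v_L=1$, the partial sums of $w$ are periodic and lie in $[-(1-A_j),0]$. So the sum of $w$ over any interval has absolute value at most $1-A_j$.

By Lemma 1, each set $\{t:d_g(t)>y\}$ is an interval. Substituting $d_g(t)=\int_0^{\max d_g}1\{d_g(t)>y\}\,dy$ into (10) proves the lemma. $\square$

**LEMMA 3.** *We have $\sum_g\max_td_g(t)\le1$, where $g$ ranges over the vectors whose entries are positive multiples of $L$.*

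**Proof:** Describe a configuration $0\le t_0<\dots<t_j$ by its first position and its gaps, $(t_0;g_1,\dots,g_j)$. For each $g$ in the sum, choose a maximizer $t(g)\ge1$ of $d_g$. Call the configurations $(t_0;g,t(g))$, $t_0\ge0$, *selected*. The sum in the lemma is the total probability of the selected configurations, each weighted by

$$t_j=t_0+g_1+\dots+g_{j-1}+t(g).$$

To a selected configuration $(t_0;g,t)$ we assign exactly $t_j$ images:

- (a) the $t$ configurations $(t_0;g,s)$ with $1\le s\le t$;
- (b) the $t_0$ configurations $(t_0-s;g,t+s)$ with $1\le s\le t_0$;
- (c) for each $1\le i<j$, the configurations obtained by replacing the $i$th and last gaps by $(s,\,g_i-s)$ or by $(s,\,g_i+1-s)$, where $s$ is odd and $1\le s<g_i$. There are $g_i$ of these, because $g_i$ is even.

Every image is a valid configuration, and none of its positions exceeds the corresponding position of its source. By (9), each image is at least as probable as its source.

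No configuration occurs twice as an image. Suppose first that its first $j-1$ gaps are all even. Then it has type (a) or (b), and these gaps determine $g$ and $t(g)$. Comparing its last gap with $t(g)$ determines the type, $s$ and $t_0$.

Otherwise it has type (c), and $i$ is the unique index below $j$ with an odd gap. The sum of its $i$th and last gaps, rounded down to an even number, is $g_i$. The other entries of $g$ and the value $t_0$ are unchanged, so the source is again determined.

The weighted sum is therefore at most the total probability of a set of distinct configurations, which is at most 1. $\square$

### A.3 Completing the Proof

Summing Lemma 2 over $g$ and applying Lemma 3 gives (8). Let $\delta_j=|\Pr(E_j)-\prod_{i=1}^jA_i|$. Then $\delta_0=0$ and $\delta_j\le A_j\delta_{j-1}+(1-A_j)/D$. By induction,

$$\delta_j\le\frac1D\Big(1-\prod_{i=1}^jA_i\Big).$$

Taking $j=N-1$ and averaging over $Y$ proves (4).

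For equality, take $b=1$, $S_1=\Omega\setminus\{0\}$ and $S_2=\dots=S_m=\Omega\setminus\{1\}$. Unequal minima then differ by exactly 1, so $P_1=R=1-2/D$. Also $A(1-1/D)=1/(D+1)$, so

$$\tilde P_1-P_1=\frac{1-R}{D+1}=\frac{1-\tilde P_1}{D}. \tag{11}$$

For the last claim, fix $b$ and let $L$ divide $D$. Take $S_1=\{0\}$ and $S_2=\dots=S_m=\{1\}$. Then

$$1-P_b=\Big(1-\frac1L\Big)\frac D{D-1},\qquad 1-\tilde P_b=1-A(1/D)=\Big(1-\frac1L\Big)\Big(1+\frac1{2D}+O(D^{-2})\Big).$$

The relative error is $1/(2D)+O(D^{-2})$. $\square$

## B. PROOFS OF COROLLARY 1 AND THEOREM 2

**Corollary 1.** For $r<1$ we have $A(r)=1/\sum_{i=0}^{L-1}(1-r)^{-i}$, and $A(1)=0$. So $A$ is decreasing and at most $1/2$. It follows that $C_{2,b}\le1/2$ and

$$C_{1,b}-C_{2,b}=\frac{(A(r_1)-A(r_2))(r_2-r_1)}{r_1+r_2}\ge0.$$

Hence $1-\tilde P_b\le(1-C_{2,b})(1-R)$. The bias equals $(P_b-\tilde P_b)/(1-C_{2,b})$, so (4) gives the first bound. Example (11) attains it, since there $C_{2,1}=1/(D+1)$.

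The second bound follows from $k\operatorname{Var}(\hat R_b)=P_b(1-P_b)/(1-C_{2,b})^2$, because $p(1-p)$ is 1-Lipschitz on $[0,1]$. $\square$

**Theorem 2.** Let $a_I=|\bigcap_{i\in I}S_i|$, and define

$$v=\sum_{\emptyset\ne I\subsetneq[m]}(-1)^{|I|-1}a_I,\qquad \gamma=\sum_{I\subsetneq[m]}(-1)^{|I|}\Psi(I),$$

$$\alpha=\sum_{\emptyset\ne J\subseteq I\subsetneq[m]}(-1)^{|I|-|J|}a_I\,\Psi([m]\setminus J).$$

By (3) and inclusion–exclusion, $\Psi(I)$ is determined by $b$, $D$ and the $a_J$ with $J\subseteq I$. Thus $v$, $\gamma$ and $\alpha$ involve only intersections of at most $m-1$ sets.

Inclusion–exclusion also gives $v=u(1+(-1)^mR)$, which is positive. For $J\ne\emptyset$, the number of elements lying in exactly the sets indexed by $J$ is $\sum_{I\supseteq J}(-1)^{|I|-|J|}a_I$. So (3) becomes $u\tilde P_b=\alpha+\gamma a$. This is the claimed affine form, with

$$C_{1,b}=\alpha/v,\qquad 1-C_{2,b}=\gamma+(-1)^mC_{1,b}. \tag{12}$$

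To find the sign of the slope, work in the independent model. Let $H$ be the event that no $z_i\equiv-1$, and let $Z$ be the event that all $z_i$ are congruent. By (6),

$$\Pr(H)=\gamma+(-1)^m\Psi([m]),\qquad \tilde P_b=\Psi([m])+\Pr(H\cap Z).$$

Therefore

$$(1-C_{2,b})(1+(-1)^mR)=\gamma+(-1)^m\tilde P_b=\Pr(H)+(-1)^m\Pr(H\cap Z).$$

Given $Y$, every increasing sequence $(T_j)$ with $T_0=0$ has positive probability, since $u_j<D$ for $j\ge1$. The choice $T_j=jL$ shows that $\Pr(H)>0$, which settles even $m$.

For odd $m$, the right side is $\Pr(H\setminus Z)$. If $L=2$, then $H\subseteq Z$, so it vanishes. If $L\ge4$, choose $Y$ with $N\ge2$, which is possible because $R<1$. Then $T_0=0$ and $T_j=jL+1$ for $j\ge1$ gives an outcome in $H\setminus Z$. $\square$

## C. PROOF OF THEOREM 3

### C.1 The Bias

Let $K_n$ be the number of distinct values among $n$ independent uniform $b$-bit values. For rehashed samples, $K$ has the law of $K_n$ given $N=n$. Also $\Pr(N=1)=R$. It therefore suffices to bound

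$$e_n(F)=1\{n=1\}-\mathbf EF(K_n),\qquad 1\le n\le m.$$

Put $x_i=i/L$. The Markov chain $(K_n)$ stays at state $i$ with probability $x_i$ and otherwise moves to $i+1$. Hence

$$\sum_{n\ge1}\Pr(K_n=j)\,y^{n-1}=\frac{y^{j-1}\prod_{i=1}^{j-1}(1-x_i)}{\prod_{i=1}^j(1-x_iy)}. \tag{13}$$

Let $Q_j(y)=\prod_{i=1}^j\frac{-x_iy}{1-x_iy}$, with $Q_0=1$. Since $F_0(j)=\prod_{i=1}^{j-1}\frac{-x_i}{1-x_i}$, multiplying (13) by $F_0(j)$ gives $Q_{j-1}-Q_j$. Summing over $j\le l$, we get

$$\sum_{n\ge1}e_n\big(F_0\,1\{\cdot\le l\}\big)\,y^{n-1}=Q_l(y),\qquad 0\le l\le L. \tag{14}$$

The series $Q_L$ is divisible by $y^L$, so $e_n(F_0)=0$ for $n\le L$. This proves unbiasedness in (i).

For (ii), averaging (14) over $l=M$ shows that $e_n(F_*)$ has generating function $\mathbf EQ_M$. Put $w=1/y$ and $W_l=\prod_{i=l+1}^{L-1}(1-w/x_i)$, so that $Q_l=W_l/W_0$ for $l\le L-1$. For $1\le l\le L-1$,

$$(1-x_iw)W_l=(1-x_ix_l)W_l+x_ix_lW_{l-1}.$$

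Thus the $i$th step of the counter multiplies $\mathbf EW_M$ by $1-x_iw$. The counter starts from $W_{L-1}=1$, and $\beta=\prod_{i=1}^{L-1}x_i$. Hence

$$\mathbf EQ_M=\prod_{i=1}^{L-1}\frac{1-x_iw}{1-w/x_i}=\beta\Lambda(y),\qquad \Lambda(y)=\prod_{i=1}^{L-1}\frac{x_i-y}{1-x_iy}. \tag{15}$$

The Blaschke product $\Lambda$ is analytic on the closed unit disk and has modulus 1 on the unit circle. Its Taylor coefficients thus have modulus at most 1, and $|e_n(F_*)|\le\beta$ for every $n$.

### C.2 The Variance

Let $F$ be $F_0$ or $F_*$. Then $|F|\le1$, and $|F(j)|\le1/(L-1)$ for $2\le j\le L-1$. We claim that for $2\le n\le m$, in the respective cases (i) and (ii),

$$\Pr\big(|F(K_n)|>1/(L-1)\big)\le1/L.$$

We have $\Pr(K_n=1)\le1/L$ and $F_*(L)=0$, so only the case $F=F_0$, $n=L$ remains. For $L=2$ the event is empty. For $L\ge4$ its probability is at most $L^{1-L}+L!/L^L\le7/L^3\le1/L$.

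It follows that, for these $n$,

$$\mathbf EF(K_n)^2\le\frac1L+\Big(1-\frac1L\Big)\frac1{(L-1)^2}=\frac1{L-1}.$$

Hence $\mathbf EF(K)^2\le R+(1-R)/(L-1)=V+R^2$. Finally, $(\mathbf EF(K))^2$ equals $R^2$ in case (i) and is at least $R^2-2\beta$ in case (ii).

### C.3 Lowest-Bit Samples

We show that for any $F$ with $|F|\le1$, the values of $\mathbf EF(K)$ for the two kinds of samples differ by at most $L^2r/2$. Applying this to $F$ and to $F^2$ gives the last statement of Theorem 3.

Condition on $Y$, and put $\eta_j=u_j/(D-1-T_{j-1})$, so that $\eta_0=r$. Let $j\le N-2$ and $n=D-1-T_{j-1}$. By (7) and $1\le u_{j+1}\le u_j-1$,

$$\mathbf E[\eta_{j+1}\mid T_{j-1}]\le\sum_{l=u_j-1}^{n-1}\frac{u_j-1}{l}\cdot\frac{\binom l{u_j-1}}{\binom n{u_j}}=\frac{\binom{n-1}{u_j-1}}{\binom n{u_j}}=\eta_j.$$

So $\mathbf E\eta_j\le r$ for all $j$.

Given $T_0,\dots,T_{j-1}$, the probabilities $\Pr(G_j=t)$ are nonincreasing in $t$ and start at $\eta_j$. Hence $q_i=\Pr(G_j\equiv i)$ satisfies $q_1\ge\dots\ge q_L\ge q_1-\eta_j$. The probability that $T_j$ falls in a given set of $\kappa$ residues therefore differs from $\kappa/L$ by at most $\kappa(L-\kappa)\eta_j/L\le L\eta_j/4$.

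Now replace the residues of $T_{N-1},\dots,T_1$, in that order, by independent uniform residues. At the end, $K$ has the law of $K_N$. Consider the step that replaces $T_j$, and condition on $T_0,\dots,T_{j-1}$.

The expectation of $F(K)$ given the $j$th residue depends only on whether that residue is new or has occurred earlier. A new residue makes no difference if it recurs among the $N-1-j$ later uniform residues. So the two expectations differ by at most $2(1-1/L)^{N-1-j}$. The total change over all steps is at most

$$\sum_{j=1}^{N-1}\frac{Lr}4\cdot2\Big(1-\frac1L\Big)^{N-1-j}\le\frac{L^2r}2.\qquad\square$$

## D. PROOF OF THEOREM 4

The upper bounds follow from Theorem 3. For the lower bounds, take $D\ge m$. For each partition $\sigma$ of $[m]$, choose singletons $S_i$ that are equal exactly when their indices share a block. The set sizes do not depend on $\sigma$, so one function $\Phi$ must serve for all $\sigma$.

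Each block receives an independent uniform $b$-bit value. Let $\mu(\sigma)$ be the resulting expectation of $\Phi$, and let $|\sigma|$ be the number of blocks. If the bias is at most $\varepsilon$, then

$$\big|\mu(\sigma)-1\{|\sigma|=1\}\big|\le\varepsilon\qquad\text{for all }\sigma. \tag{16}$$

### D.1 The Case $m>L$

By imposing $S_{L+1}=\dots=S_m$, we may assume that $m=L+1$. For a permutation $\tau$ of $[m]$, let $\sigma_\tau$ be its partition into cycles. Then $L^{|\sigma_\tau|}\mu(\sigma_\tau)$ is the sum of $\Phi$ over the sample vectors fixed by $\tau$.

Every sample vector has two equal entries. Its stabilizer thus contains a transposition, and so has equally many even and odd elements. Therefore

$$\sum_\tau\operatorname{sgn}(\tau)\,L^{|\sigma_\tau|}\mu(\sigma_\tau)=0.$$

There are $L!$ permutations with a single cycle, all of the same sign. So (16) gives

$$L\cdot L!\le\varepsilon\sum_\tau L^{|\sigma_\tau|}=\varepsilon\,L(L+1)\cdots(2L),$$

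that is, $\varepsilon\ge\binom{2L}L^{-1}$.

### D.2 The Limit $m\to\infty$

We may assume that $\varepsilon\le1$. Averaging $\Phi$ over all relabelings of the $L$ values leaves $\mu$ unchanged. After this step, $\Phi$ is a function of the partition of $[m]$ by equal samples.

If $|\sigma|\le L$, then $\mu(\sigma)$ is a convex combination of $\Phi(\sigma)$, with weight at least $\beta$, and of the values of $\Phi$ at proper coarsenings of $\sigma$. Since $|\mu|\le2$, induction on $|\sigma|$ gives $|\Phi|\le C_L$, a constant that does not depend on $m$.

We use the Graham–Rothschild theorem [3] in the following form. Fix $j\le n$ and $q$, and let $m$ be large enough. Then for every $q$-coloring of the $j$-block partitions of $[m]$, there is an $n$-block partition whose $j$-block coarsenings all have the same color.

Fix $\delta>0$ and $n\ge L$. Split $[-C_L,C_L]$ into intervals of length at most $\delta$, and color each partition by the interval containing its $\Phi$-value. Apply the theorem successively for $j=1,\dots,L$, each time to the blocks of the partition found before. For all large $m$, this gives an $n$-block partition $\sigma$ and numbers $F(1),\dots,F(L)\in[-C_L,C_L]$ such that

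$$|\Phi(\sigma')-F(|\sigma'|)|\le\delta$$

for every coarsening $\sigma'$ of $\sigma$ with at most $L$ blocks. Applying (16) to an $l$-block coarsening of $\sigma$ gives

$$|e_l(F)|\le\varepsilon+\delta,\qquad 1\le l\le n. \tag{17}$$

By partial fractions in (13), the sequence $(\mathbf EF(K_l))_{l\ge1}$ is a linear combination of the sequences $(x_i^{l-1})_{l\ge1}$, $1\le i\le L$. With $\Lambda$ as in (15), the function

$$(1-y)\Lambda(y)=\sum_{l\ge1}\omega_ly^{l-1}$$

vanishes at $x_1,\dots,x_L$ and equals $\beta$ at 0. Hence

$$\sum_{l\ge1}\omega_l\,e_l(F)=\beta. \tag{18}$$

On the unit circle, $|\Lambda'|\le\sum_{i=1}^{L-1}\frac{1+x_i}{1-x_i}\le2L(L-1)$. By the Cauchy–Schwarz inequality and Parseval's identity, the Taylor coefficients of $\Lambda$ have absolute sum at most

$$1+\frac{\pi}{\sqrt6}\cdot2L(L-1)\le3L^2.$$

Thus $\sum_l|\omega_l|\le6L^2$. Combining (17) and (18), for all large $m$,

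$$\beta\le6L^2(\varepsilon+\delta)+(1+C_L)\sum_{l>n}|\omega_l|.$$

The threshold on $m$ depends only on $L$, $n$ and $\delta$. Letting $m\to\infty$, and then $n\to\infty$ and $\delta\to0$, gives $\liminf_m\varepsilon^*(m,b)\ge\beta/(6L^2)$. $\square$
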